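# How Long a Burst Can Low-Rank Hankel Matrix Completion Repair? An Exact Law for the Noise Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-channel Hankel matrix completion can repair consecutive columns that are lost or corrupted in every channel. Existing guarantees cover a burst of $\alpha n$ out of $n$ columns when $\alpha=O(1/r)$, where $r$ is the Hankel rank. We determine what a longer burst costs.

For a lost burst in the middle of the record, the smallest noise amplification of any method converges to $(1-\lambda_0(4\alpha r))^{-1/2}$, where $\lambda_0$ is the largest prolate spheroidal eigenvalue. This limit grows like $e^{2\pi\alpha r}$. We prove the corresponding law at every interior position and show that the exponent doubles when the burst is corrupted at an unknown position. The upper bounds need no incoherence, separation or conditioning assumption. The lower bound for a central burst already holds for undamped, separated, incoherent signals. Hence the order $1/r$ is optimal for stable recovery from a single burst.

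## 1. Introduction

Communication failures and device faults often destroy all channels of a measurement system over a stretch of time. Ordinary low-rank matrix completion cannot restore the affected columns. When the channels share $r$ modes, however, the block Hankel matrix of the data has rank at most $r$, and this ties each column to its neighbors.

Zhang's thesis [1, Chapters 2–3], based on [2, 3], develops this observation. Its SAP algorithm tolerates a fraction
$$\alpha\le \frac{C_1}{\mu c_s r},\qquad C_1\le \frac1{840},\tag{1}$$
of corrupted columns, which may be consecutive. Here $\mu$ is the incoherence and $c_s$ measures the aspect ratio of the Hankel matrix.

For a single burst, (1) looks pessimistic. In exact arithmetic, $2r$ consecutive clean samples determine a sum of $r$ exponentials. The experiments in [1], with random frequencies, repair bursts with $\alpha r\approx1.5$. This paper asks how far (1) can be relaxed if recovery must tolerate noise. The contributions are as follows.

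1. **An exact law for lost bursts.** The optimal noise amplification is bounded by a prolate eigenvalue, and explicit signals attain this bound asymptotically, including the constant.
2. **The sharp exponent for corrupted bursts.** Not knowing the position doubles the exponent. The proof uses a new uncertainty inequality for a union of two intervals.
3. **An obstruction at perfectly conditioned signals.** Exponential amplification occurs even when the incoherence and the condition number both equal one. No heavy-ball parameter then prevents an exponential slowdown of the AM-FIHT algorithm of [1].

## 2. Problem Formulation

For $X=[x_1,\dots,x_n]\in\mathbb C^{n_c\times n}$, let $\mathcal HX=(x_{j+k-1})_{j\le n_1,\,k\le n_2}$ be its block Hankel matrix, where $n_1+n_2=n+1$. We assume $r<\min(n_1,n_2)$ and set
$$\mathbb M_r=\{X:\operatorname{rank}\mathcal HX\le r\},\qquad c_s=\max(n/n_1,n/n_2).$$
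A rank-$r$ matrix of size $l_1\times l_2$ is $\mu$-incoherent if the rows of its left and right singular vector matrices have squared norms at most $\mu r/l_1$ and $\mu r/l_2$. Its condition number is $\kappa=\sigma_1/\sigma_r$.

A *burst* $B$ is a set of $b=\alpha n$ consecutive column indices. Its *guard* $a$ is the number of columns between $B$ and the nearer end of the record. It is *central* if $n=2a+b$. The operator $\mathcal P_E$ keeps the columns in $E$ and sets the others to zero. We consider two models, each with arbitrary noise $N$.

- **Loss.** The burst $B$ is known, and the data are $\mathcal P_{B^c}(X+N)$.
- **Corruption.** The data are $X+S+N$. The matrix $S$ is arbitrary and is supported on an unknown burst of length $b$ and guard at least $a$.

**Definition 1.** The *optimal gain* over a class $\mathbb M\subseteq\mathbb M_r$ is the infimum of all $\Gamma$ for which some estimator satisfies
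$$\|\widehat X-X\|_F\le\Gamma\|N\|_F$$
for all $X\in\mathbb M$, all $N$ and all admissible $S$. We denote it by $\Gamma_{\rm loss}$ or $\Gamma_{\rm cor}$. The class is $\mathbb M_r$ unless stated otherwise.

Some lower bounds hold over a much smaller class $\mathbb U_r$. It consists of the matrices whose rows all equal one sum of $r$ undamped sinusoids, with nonzero amplitudes and frequencies at least $3/n$ apart modulo one. If $n_1,n_2\ge n/2$, these matrices have $\mu\le3$ and $c_s\le2$ (Appendix A).

For $0<w<1$, let $\Lambda(b,w)$ be the largest eigenvalue of the $b\times b$ prolate matrix $\big(\frac{\sin\pi w(j-k)}{\pi(j-k)}\big)$, and put
$$\Gamma_0(b,w)=(1-\Lambda(b,w))^{-1/2}.$$
Let $\lambda_0(s)$ be the largest eigenvalue of the kernel $\frac{\sin\pi s(x-y)}{\pi(x-y)}$ on $L^2[0,1]$. The theorems use the parameters
$$w=\frac{2r}{a+1},\qquad s=bw .$$
For a short central burst, $s\approx4\alpha r$.

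## 3. Background and Related Work

**Robust Hankel completion.** Chen and Chi [4] treat randomly located outliers. The methods in [3, 5, 6] allow arbitrary locations, with tolerated fractions of order at most $1/r$. The Dirac comb of Donoho and Stark [7] shows that this order is necessary when the corruptions form an arithmetic progression across the record. That example says nothing about a single burst.

**Known frequencies.** For signals in a known band, the prolate matrix governs the recovery of consecutive lost samples [8, 9]. Moitra [10] and Barnett [11] prove exponential ill-conditioning of contiguous Fourier submatrices. Our lower bounds start from this phenomenon, and the leading exponent in Theorem 2(a) can also be obtained from [11]. What is new is that no choice of unknown complex modes is asymptotically worse, together with the exact constant and the dependence on position.

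**Exponential sums.** Borwein and Erdélyi [12] prove an interior Remez bound $e^{\Theta(\alpha r)}$ for real exponents. Nazarov proves a bound $e^{O(r)}$ for complex exponents, with an extra factor depending on the damping [13]. He also proves $e^{O(\alpha r)}$ for integer frequencies on the circle [14]. These results allow general measurable exceptional sets but do not identify the constant in the exponent. R. Zhang [15] determines the order of the exponent for extrapolation beyond an endpoint. To our knowledge, the sharp constant for an interior gap was not known.

**Borrowed tools.** Theorem 1 combines the reproducing filter of Ostrovskii [16, Proposition 2.1] with the recent concentration theorem of Abreu and Speckbacher [17]. The latter is needed only for the exact constant, not for any exponent. It does not cover the two-interval supports that arise from an unknown burst position. For those, we combine a Wronskian, a classical device for exponential sums, with the Remez inequality of Tikhonov and Yuditskii [18].

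## 4. Theoretical Analyses

Theorems 1 and 2 bound the gain for a lost burst from above and below. Theorem 3 treats corruption, and Theorem 4 treats perfectly conditioned signals. The proofs are in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (Upper bound for a lost burst).** *If $w<1$, then $\Gamma_{\rm loss}\le\Gamma_0(b,w)$.*

The modes may be damped, growing, clustered or repeated, and the number of channels is arbitrary. Sampling on finer and finer grids also gives an inequality for every sum $f$ of $2r$ exponentials with complex exponents:
$$\int_{-1}^1|f|^2\le\Big(1-\lambda_0\big(\tfrac{4\alpha r}{1-\alpha}\big)\Big)^{-1}\int_{\alpha\le|t|\le1}|f|^2 .$$

**Theorem 2 (Lower bounds for a lost burst).**

*(a) If $B$ is central and $b,2r\le a$, then, already over $\mathbb U_r$,*
$$\Gamma_{\rm loss}\ge2^{-1/2}\,\Gamma_0\Big(b,\frac{2r}{a+b}\Big).$$

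*(b) For every $\eta\in(0,1/2)$ there is a $K$ such that, if $r\ge K$, $a\ge Kb$ and $w\le1/2$, then*
$$\Gamma_{\rm loss}\ge e^{-\eta(1+s)}\,\Gamma_0\big(b,(1-\eta)w\big).$$
*If $B$ is central, this holds already over $\mathbb U_r$.*

**Corollary 1 (Exact law).** *If $r,b\to\infty$ and $s\to s_*\in(0,\infty)$, then*
$$\Gamma_{\rm loss}\to(1-\lambda_0(s_*))^{-1/2}.\tag{2}$$
*If $s\to\infty$ while $r/a\to0$ and $b/a\to0$, then*
$$\log\Gamma_{\rm loss}=(\pi+o(1))\,\frac{rb}{a}.\tag{3}$$
*For central bursts, both statements also hold over $\mathbb U_r$.*

Fuchs [19] showed that $1-\lambda_0(s)\sim2\pi\sqrt{2s}\,e^{-\pi s}$ as $s\to\infty$. For a central burst, this approximation puts the limit (2) near $10^2$ at $\alpha=1/r$ and near $6\times10^4$ at $\alpha=2/r$. When $\log n\ll r\ll n$, equation (3) shows that a gain of $n^k$ permits
$$\alpha=(k+o(1))\frac{\log n}{2\pi r}$$
and no more.

**Theorem 3 (Corrupted burst at an unknown position).** *Let $n\ge2a+2b$ and $w\le1/4$. Then*
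$$\Gamma_{\rm cor}\le C(1+s)^4\,\Gamma_0(2b,w).$$
*Over any class, $\Gamma_{\rm cor}$ is at least the gain for any lost burst of length $2b$ and guard at least $a$. Consequently, in the regime of (3),*
$$\log\Gamma_{\rm cor}=(2\pi+o(1))\,\frac{rb}{a}.$$

**Comparison with (1).** Suppose the guard is a fixed fraction of $n$. Theorem 3 then gives bounded gain whenever $\alpha r$ is bounded. For such bursts with full observations, the factors $\mu$, $c_s$ and $840$ are therefore not information-theoretically necessary.

The factor $1/r$ is necessary. Let $n$ be even, $\alpha\le1/6$ and $r\le n/8$. Theorem 2(a), applied to a central burst of length $2b$, gives with Lemmas 1 and 2
$$\Gamma_{\rm cor}\ge \frac{c}{\sqrt{1+\alpha r}}\exp\Big(\frac{4\pi\alpha r}{1+2\alpha}\Big)\quad\text{over }\mathbb U_r .$$
Thus no method has bounded gain when $\alpha r\to\infty$, even with $\mu\le3$ and $c_s\le2$. The lower bounds persist if further entries are missing.

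These lower bounds place no restriction on $\kappa$. The last theorem shows that a large $\kappa$ is not the only cause of the instability.

Let $\mathcal T$ be the tangent space of the rank-$r$ matrices at $\mathcal HX$, let $\mathcal P_{\mathcal T}$ project onto it, and put $p=1-\alpha$. The local rate $q(\beta)$ of AM-FIHT with momentum $\beta$ [1, Theorem 2] is the spectral radius of the linearized recursion
$$Z_{l+1}=\mathcal LZ_l+\beta(Z_l-Z_{l-1}),\qquad \mathcal L=\mathcal P_{\mathcal T}\mathcal H(\mathcal I-p^{-1}\mathcal P_{B^c})\mathcal H^\dagger\mathcal P_{\mathcal T}.$$

**Theorem 4 (Perfectly conditioned signals).** *Let $n_1=n_2=P\ge2r$, and let every row of $X$ equal $\sum_{j=0}^{r-1}d_je^{2\pi ijt/P}$ with $|d_j|=1$, so that $\mu=\kappa=1$. Let $B\subseteq[n/4,n/2]$, with $\alpha\to0$ and $\alpha r\to\infty$. Then*
$$\Gamma_{\rm loss}\ge e^{(\pi-o(1))\alpha r}$$
*over every neighborhood of $X$ in $\mathbb M_r$. Moreover, uniformly in $\beta$,*
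$$q(\beta)\ge1-e^{-(\pi-o(1))\alpha r}.$$

## 5. Summary

The worst-case cost of a short interior burst is governed by the single number $rb/a$. A prolate eigenvalue gives the limiting gain for a lost burst, and an unknown position doubles the exponent. The order $1/r$ in (1) cannot be improved by any method with bounded gain.

The upper bounds assume that all entries outside the burst are observed, and we do not show that their estimators run in polynomial time. Two questions remain open: the exact constant for corrupted bursts, and the sharp exponent when both $\mu$ and $\kappa$ are bounded.

## References

[1] S. Zhang, *Non-convex Optimizations for Machine Learning with Theoretical Guarantee: Robust Matrix Completion and Neural Network Learning*, PhD thesis, arXiv:2306.16557.

[2] S. Zhang, Y. Hao, M. Wang, J. H. Chow, "Multi-channel Hankel matrix completion through nonconvex optimization," *IEEE J. Sel. Topics Signal Process.*, 2018.

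[3] S. Zhang, M. Wang, "Correction of corrupted columns through fast robust Hankel matrix completion," *IEEE Trans. Signal Process.*, 2019.

[4] Y. Chen, Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, 2014.

[5] H. Cai, J.-F. Cai, J. You, "Structured gradient descent for fast robust low-rank Hankel matrix completion," *SIAM J. Sci. Comput.*, 2023.

[6] H. Cai, L. Huang, X. Lu, J. You, "Accelerating ill-conditioned Hankel matrix recovery via structured Newton-like descent," *Inverse Problems*, 2025.

[7] D. Donoho, P. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, 1989.

[8] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case," *Bell Syst. Tech. J.*, 1978.

[9] P. Ferreira, "The stability of a procedure for the recovery of lost samples in band-limited signals," *Signal Process.*, 1994.

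[10] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," *STOC*, 2015.

[11] A. Barnett, "How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?" *SIAM Rev.*, 2022.

[12] P. Borwein, T. Erdélyi, "Pointwise Remez- and Nikolskii-type inequalities for exponential sums," *Math. Ann.*, 2000.

[13] F. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *Algebra i Analiz*, 1993.

[14] F. Nazarov, "Complete version of Turán's lemma for trigonometric polynomials on the unit circumference," *Oper. Theory Adv. Appl.* 113, 2000.

[15] R. Zhang, "Optimal extrapolation bounds for sparse Fourier sums," arXiv:2607.10501.

[16] D. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, June 2026 version.

[17] L. D. Abreu, M. Speckbacher, "Optimal concentration in the Paley–Wiener space," arXiv:2607.19192, revised version.

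[18] S. Tikhonov, P. Yuditskii, "Sharp Remez inequality," *Constr. Approx.*, 2020.

[19] W. Fuchs, "On the eigenvalues of an integral equation arising in the theory of band-limited signals," *J. Math. Anal. Appl.*, 1964.

[20] H. Montgomery, R. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, 1974.

## Appendix A. Notations and Cited Results

Write $e(\xi)=e^{2\pi i\xi}$, $\mathbb T=\mathbb R/\mathbb Z$, $\hat g(\xi)=\sum_tg_te(-t\xi)$ and $\|f\|_E^2=\sum_{t\in E}|f_t|^2$. Let $T_k$ be the Chebyshev polynomial, and put
$$\chi(w)=\operatorname{arcosh}\sec(\pi w/2).$$
Since $\chi'(w)=\frac\pi2\sec(\pi w/2)$, the function $\chi$ is Lipschitz on $[0,3/4]$, and there
$$\frac{\pi w}{2}\le\chi(w)=\frac{\pi w}{2}\big(1+O(w^2)\big).$$

The eigenvalue $\Lambda(b,w)$ is the maximum of $\int_I|\hat g|^2$ over unit vectors $g$ supported on $b$ consecutive integers, where $I$ is any arc of length $w$. It is therefore nondecreasing in $b$ and $w$.

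For a finite set $E\subset\mathbb Z$, let $U(E,w)$ be the least constant such that
$$\|g\|\le U(E,w)\,\|\hat g\|_{L^2(\mathbb T\setminus\Sigma)}$$
whenever $g$ is supported on $E$ and $|\Sigma|\le w$.

**Fact 1** ([17, Theorem 5.4]). Among measurable subsets of the circle with a given measure, arcs maximize the largest fraction of energy that a polynomial of degree less than $b$ can place on the set. Equivalently, $U(B,w)=\Gamma_0(b,w)$ for an interval $B$ of length $b$.

**Fact 2** ([18, Theorem 1.2]). Let $Q$ be a polynomial of degree at most $k$, with $|Q(e(\xi))|\le1$ outside a subset of $\mathbb T$ of measure at most $v<1$. Then $|Q(e(\xi))|\le T_k(\sec(\pi v/2))\le e^{k\chi(v)}$ for all $\xi$.

**Fact 3** ([20]). If $\xi_1,\dots,\xi_r$ are $\Delta$-separated modulo one, then
$$\sum_{t=1}^L\Big|\sum_jc_je(t\xi_j)\Big|^2\ge(L-1/\Delta)\sum_j|c_j|^2.$$

Take $\Delta=3/n$ and $L\ge n/2$ in Fact 3. The $L\times r$ Vandermonde matrix then has $\sigma_{\min}^2\ge L/3$, so an orthonormal basis of its range has squared row norms at most $3r/L$. Repeating a channel does not change the incoherence. This proves $\mu\le3$ on $\mathbb U_r$.

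## Appendix B. Supporting Lemmas and Proof of Theorem 1

Lemma 1 reduces the gain to a concentration problem. Lemma 2 estimates $\Gamma_0$. Lemma 3 replaces the unknown modes by a frequency set of measure $w$.

For a class $\mathbb M$, define
$$\gamma(E)=\sup\Big\{\frac{\|X-X'\|_F}{\|\mathcal P_{E^c}(X-X')\|_F}:X,X'\in\mathbb M,\ X\ne X'\Big\}.$$
Let $\gamma^*$ be the maximum of $\gamma(B\cup B')$ over pairs of bursts admissible in the corruption model.

**Lemma 1.** *We have $\Gamma_{\rm loss}=\gamma(B)$ and $\Gamma_{\rm cor}\ge\gamma^*$. Over $\mathbb M_r$, also $\Gamma_{\rm cor}\le2\gamma^*$.*

*Proof.* These are standard optimal recovery arguments. An estimator with finite gain must return $X$ on the data $\mathcal P_{B^c}X$. The same data arise from $X'$ with noise $\mathcal P_{B^c}(X-X')$. Hence $\Gamma_{\rm loss}\ge\gamma(B)$.

Conversely, if $\gamma(B)<\infty$, the map $\mathcal P_{B^c}X\mapsto X$ is $\gamma(B)$-Lipschitz on $\mathcal P_{B^c}\mathbb M$. By Kirszbraun's theorem it extends to the whole space with the same Lipschitz constant. The extension is an estimator with gain $\gamma(B)$.

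For corruption, the data $\mathcal P_BX'+\mathcal P_{B^c}X$ arise from $X$ with burst $B$ and no noise. They also arise from $X'$ with burst $B'$ and noise $\mathcal P_{(B\cup B')^c}(X-X')$. Hence $\Gamma_{\rm cor}\ge\gamma^*$.

For the upper bound, suppose $\gamma^*<\infty$. Given data $M$, minimize $\|\mathcal P_{\widehat B^c}(M-\widehat X)\|_F$ over $\widehat X\in\mathbb M_r$ and admissible $\widehat B$. The objective is coercive on the closed set $\mathbb M_r$, so the minimum is attained. It is at most $\|N\|_F$. Therefore $\|\mathcal P_{(B\cup\widehat B)^c}(\widehat X-X)\|_F\le2\|N\|_F$. ∎

**Lemma 2.** *For an interval $B$ of length $b$, any $0<w\le1/2$ and $s=bw$,*
$$c(1+s)^{-1/2}e^{b\chi(w)}\le\Gamma_0(b,w)\le U(B,w)\le C(1+s)^{1/2}e^{b\chi(w)}.$$
*In particular, $\Gamma_0(b,w)\le e^{C_0(1+s)}$ for an absolute constant $C_0$.*

*Proof.* The middle inequality holds by definition.

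For the last one, let $\|g\|=1$ and $\delta=\|\hat g\|_{L^2(\mathbb T\setminus\Sigma)}$. We may assume $\delta^2<1/2$, so $\|\hat g\|_\infty^2\ge1/(2w)$. By Markov's inequality, $|\hat g|\le2\delta\sqrt b$ outside a set of measure at most $w+1/(4b)\le3/4$. Fact 2 gives $(2w)^{-1/2}\le C\delta\sqrt b\,e^{b\chi(w)}$, as required.

The first inequality is trivial for $s\le2$. Otherwise, put $m=\lceil1/w\rceil\le b$ and
$$Q(\xi)=T_{b-m}\Big(\frac{\cos\pi\xi}{\cos(\pi w/2)}\Big)\cdot\frac1m\sum_{j=0}^{m-1}e(j\xi).$$
Up to a unimodular factor, $Q$ has $b$ consecutive integer frequencies. Its energy on $w/2\le|\xi|\le1/2$ is at most $1/m\le w$. Its total energy is at least $|Q(0)|^2/b\ge e^{2(b-m)\chi(w)}/(4b)$. Since $m\chi(w)\le C$, the claim follows. ∎

**Lemma 3.** *If $E\subseteq\{a+1,\dots,n-a\}$ and $w=2r/(a+1)<1$, then $\gamma(E)\le U(E,w)$.*

*Proof.* Let $H_L(x)$ be the scalar Hankel matrix of $x\in\mathbb C^n$ with $L$ rows. We first show that each row $x$ of a matrix in $\mathbb M_r$ has $\operatorname{rank}H_L(x)\le r$ for all $L$.

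This holds at $L=n_1$, where the left kernel is nonzero because $r<n_1$. If $h$ is in the left kernel of $H_L(x)$, then $(h,0)$ and $(0,h)$ are in that of $H_{L+1}(x)$. Choosing $h$ with its last nonzero entry as late as possible shows that the kernel dimension increases strictly. So the rank does not increase for $L\ge n_1$. For $L\le n_1$, use $H_L(x)^T=H_{n+1-L}(x)$ and start from $n_2$.

Now let $f$ be a row of $X-X'$, extended by zero, and put $L=a+1$. Let $\Pi=(\Pi_{jk})_{0\le j,k\le a}$ be the orthogonal projector onto the column space of $H_L(f)$. Its rank is at most $2r$. Following [16], define
$$\varphi_l=\frac1L\sum_{j-k=l}\Pi_{jk}.$$
For $t\in E$ and $0\le j\le a$, the window starting at $t-j$ is a column of $H_L(f)$. Hence $f_t=\sum_k\Pi_{jk}f_{t-j+k}$. Averaging over $j$ gives $f=\varphi*f$ on $E$.

With $v=(e(k\xi))_{k=0}^a$, we have $\hat\varphi(\xi)=v^H\Pi v/L$. Thus $0\le\hat\varphi\le1$ and $\int\hat\varphi=\operatorname{tr}\Pi/L\le w$.

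Let $g=f\mathbf 1_E$, and let $\Sigma$ be a set of measure $w$ on which $|\hat g|$ is largest. Then
$$\int\hat\varphi^2|\hat g|^2\le\int\hat\varphi\,|\hat g|^2\le\int_\Sigma|\hat g|^2\le(1-U^{-2})\|g\|^2,$$
where $U=U(E,w)$. By Parseval and Cauchy–Schwarz,
$$\|g\|^2=\langle\varphi*f,g\rangle\le(1-U^{-2})^{1/2}\|f\|\,\|g\|.$$
Hence $\|f\|_{E^c}^2\ge U^{-2}\|f\|^2$. Summing over the rows proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 1, Lemma 3 and Fact 1,
$$\Gamma_{\rm loss}=\gamma(B)\le U(B,w)=\Gamma_0(b,w).\qquad∎$$

## Appendix C. Proofs of Theorem 2 and Corollary 1

We start from a periodic train of pulses, one of which sits on $B$. The period places the preceding pulse before the start of the record. Damping suppresses the later pulses without increasing the rank.

**Lemma 4.** *Let $1\le R<P$ and $b\le P$. There is a sequence $\psi_t=\sum_{j=0}^{R-1}c_je(jt/P)$ with unit energy per period and $\|\psi\|_B^2\ge\Lambda(b,R/P)$.*

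*Proof.* Choose a unit vector $g$ on $B$ with
$$\Lambda(b,R/P)=\int_0^{R/P}|\hat g|^2=\int_0^1\frac1P\sum_{j=0}^{R-1}\Big|\hat g\Big(\frac{j+\omega}P\Big)\Big|^2d\omega .$$
For some $\omega$, the last integrand is at least $\Lambda(b,R/P)$. That integrand is the squared norm of the projection of $g^\omega_t=g_te(-\omega t/P)$ onto the first $R$ harmonics of $\mathbb Z/P\mathbb Z$. Let $\psi$ be this projection, normalized. Then $\|\psi\|_B^2\ge|\langle\psi,g^\omega\rangle|^2\ge\Lambda(b,R/P)$. ∎

*Proof of Theorem 2.* Suppose $2r\le P$ and
$$f_t=z^t\sum_{j=0}^{2r-1}c_je(jt/P),\qquad z\ne0.\tag{4}$$
Let every row of $X$ be the sum of the terms with even $j$, and every row of $X'$ minus the sum of those with odd $j$. Both matrices lie in $\mathbb M_r$, so Lemma 1 gives $\Gamma_{\rm loss}\ge\|f\|/\|f\|_{B^c}$.

If $|z|=1$ and $P\le2n/3$, an arbitrarily small change of the $c_j$ puts both matrices in $\mathbb U_r$. The same bound then holds over $\mathbb U_r$.

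**Part (a).** Take $f=\psi$ from Lemma 4, with $R=2r$ and $P=a+b\le2n/3$. Each side of the record forms one period together with $B$. Thus $\|f\|^2\ge1$ and $\|f\|_{B^c}^2\le2(1-\Lambda(b,R/P))$.

**Part (b).** By time reversal, assume $B=\{a+1,\dots,a+b\}$. Set
$$\theta=\eta/10,\qquad P=\lceil(1+\theta)(a+b)\rceil,\qquad m=\lceil\theta r\rceil,\qquad R=2r-m.$$
Every estimate below holds once $K$ is large in terms of $\eta$. We have $P\le(1+2\theta)(a+1)$ and $m\le2\theta r$, so $(1-\eta)w\le R/P\le w$. Also $(1+s)/r\le3/K$, so
$$m\ge\theta K(1+s)/3.\tag{5}$$

Take $\psi$ from Lemma 4 and put $\delta=1/\Gamma_0(b,R/P)$. In a period containing $B$, the energy of $\psi$ outside $B$ is at most $\delta^2$. Lemma 2 gives $\delta\ge e^{-C_0(1+s)}$. Define
$$y=\frac{t-a-1}{P},\qquad \tau=K^{1/4}(1+s),\qquad h_t=e^{-\tau y}\cos^m(\pi y),\qquad f_t=h_t\psi_t .$$
The factor $\cos^m(\pi y)$ has $m+1$ frequencies spaced by $1/P$, so $f$ has the form (4). Put $A=e^{\theta(1+s)}$.

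For $1\le t\le P$ we have $-1+\theta/2\le y\le1/2$. We use (5) and the inequality $|\cos\pi y|\le e^{-4\operatorname{dist}(y,\mathbb Z)^2}$.

- If $|y|\le1/2$, then $|h_t|\le e^{\tau|y|-4my^2}\le e^{\tau^2/(16m)}\le A$.
- If $y\le-1/2$, then $|h_t|\le e^{\tau-m\theta^2}\le1$.

Since $|h_{t+P}|=e^{-\tau}|h_t|$, it follows that
$$\|f\|_{B^c}^2\le A^2\Big(\delta^2+\sum_{k\ge1}e^{-2k\tau}\Big)\le A^2(1+\theta)\delta^2\le A^3\delta^2.\tag{6}$$

On $B$ we have $0\le y\le b/P\le1/K$ and $my^2\le\theta s/K$. Hence $h_t\ge e^{-\tau y-10my^2}\ge1/A$, and $\|f\|_B^2\ge A^{-2}(1-\delta^2)$. Together with (6), this gives
$$\frac{\|f\|^2}{\|f\|_{B^c}^2}\ge1+A^{-5}(\delta^{-2}-1)\ge A^{-5}\delta^{-2},$$
which proves the bound.

If $B$ is central, take $\tau=0$ instead. Then $|z|=1$ and $P\le2n/3$, and $|y|\le1-\theta/2$ on the whole record. A residue class modulo $P$ meets the record at most twice. If it does so twice, both indices satisfy $\operatorname{dist}(y,\mathbb Z)\ge\theta/2$. They then lie outside $B$ and have $|h_t|^2\le e^{-2m\theta^2}\le1/2$. Therefore $\|f\|_{B^c}^2\le\delta^2$, and the rest of the argument is unchanged. ∎

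*Proof of Corollary 1.* The prolate matrix is a Riemann discretization of the kernel that defines $\lambda_0$. Hence $\Lambda(b,w)\to\lambda_0(s_*)$ when $b\to\infty$ and $bw\to s_*$. The function $\lambda_0$ is continuous and less than one.

In both regimes, $r\to\infty$, $b/a\to0$ and $w\to0$. So Theorem 2(b) eventually applies for every fixed $\eta$. Combining it with Theorem 1 and letting $\eta\to0$ gives (2). The same argument, with Lemma 2, gives (3). ∎

## Appendix D. Proof of Theorem 3

Two candidate bursts may be far apart, so the associated trigonometric polynomial may have arbitrarily large degree. A Wronskian removes the dependence on their distance.

**Lemma 5 (Uncertainty inequality for two intervals).** *Let $E$ be a union of two intervals of length $b$. For $0<w\le1/4$ and $s=bw$,*
$$U(E,w)\le C(1+s)^{7/2}e^{2b\chi(w)}.$$

*Proof.* **Step 1: Reductions.** We may assume $s\ge s_0$, where $s_0\ge1$ is an absolute constant fixed in Step 4. Otherwise, enlarge both intervals to length $\lceil s_0/w\rceil$, for which the asserted bound is an absolute constant.

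If $E$ lies in an interval of at most $2b+1/w$ integers, Lemma 2 suffices. In the remaining case, translate $E$ by an integer or half-integer so that $E=J\cup(-J)$, where $J=\{d,d+1,\dots,D\}$ and $D=d+b-1$. Then $d>1/(2w)$, and hence
$$b\le D\le3sd.$$

The real and imaginary parts of $\hat g$ can be treated separately. Each has the form $G=\operatorname{Re}\Phi$, with $\Phi(\xi)=\sum_{t\in J}c_te(t\xi)$. After scaling, and translating both $\xi$ and $\Sigma$, assume $\max|\Phi|=|\Phi(0)|=1$.

Put $\delta=\|G\|_{L^2(\mathbb T\setminus\Sigma)}$ and $\zeta=4\delta\sqrt b$. By Markov's inequality, $\Sigma_1=\{|G|>\zeta\}$ has measure at most $w+1/(16b)$ in $\mathbb T$. Since $\|G\|_2\le\delta+\sqrt w$, we have $\|G\|_2/\delta\le1+4\sqrt s/\zeta$. It therefore suffices to prove
$$\zeta\ge cs^{-3}e^{-2b\chi(w)}.\tag{7}$$
In doing so we may assume $\zeta\le1/(6s)$.

**Step 2: The Wronskian.** Let $\widetilde G=\operatorname{Im}\Phi$ and
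$$W=\frac{G\widetilde G'-G'\widetilde G}{2\pi}=\frac{\operatorname{Im}(\overline\Phi\,\Phi')}{2\pi}.$$
This is a trigonometric polynomial of degree at most $b-1$, whatever the value of $d$. Bernstein's inequality gives $|\Phi'|\le2\pi D$, so $|W|\le D$.

Write $\Phi(\xi)=e\big(\frac{d+D}2\xi\big)\Phi_0(\xi)$. Bernstein's inequality also gives $|\Phi_0'|\le\pi(D-d)$. Therefore
$$W(0)\ge\frac{d+D}2-\frac{D-d}2=d.\tag{8}$$

**Step 3: Near the origin, $W$ is small outside a set of measure close to $w$.** By (8),
$$|G(0)|+\frac{|G'(0)|}{2\pi D}\ge\frac dD\ge\frac1{3s}.$$
So for one choice of sign, $Q=G\pm G'/(2\pi D)$ satisfies $|Q(0)|\ge1/(3s)$.

Fix a real $u$ with $|u|\le\zeta$. The entire function $Q-u$ has exponential type at most $2\pi D$ and is bounded by $3$ on $\mathbb R$. Hence $|Q(z)-u|\le3e^{2\pi D|z|}$, while $|Q(0)-u|\ge1/(6s)$.

Put $\rho=s^2/b$. Jensen's formula on the disc of radius $3\rho$ shows that $Q-u$ has at most $6\pi D\rho+\log(18s)$ zeros in $[-\rho,\rho]$. By Rolle's theorem applied to $e^{\pm2\pi D\xi}(G-u)$, the function $G-u$ has at most one more. Since $D\ge b$, the equation $G=u$ has at most $\nu=CDs^2/b$ solutions in $[-\rho,\rho]$.

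Integrating this count over $u\in[-\zeta,\zeta]$ gives
$$\int_{\{|\xi|\le\rho,\ |G|\le\zeta\}}|G'|\le2\zeta\nu .$$
Thus the set $\Sigma_2=\{|\xi|\le\rho:\ |G|\le\zeta,\ |G'|>32b\zeta\nu\}$ has measure at most $1/(16b)$. From the definition of $W$,
$$|W|\le CDs^2\zeta\qquad\text{on }[-\rho,\rho]\setminus(\Sigma_1\cup\Sigma_2).\tag{9}$$

**Step 4: Localization and the Remez inequality.** Put $m=\lceil1/w\rceil$. If $\rho\ge1/2$, let $V=1$. Otherwise, let
$$V(\xi)=\frac{T_{2m}(\cos\pi\xi/\cos\pi\rho)}{T_{2m}(\sec\pi\rho)}.$$
Then $V$ is a trigonometric polynomial of degree at most $m$, with $V(0)=1$ and $|V|\le1$. For $\rho<|\xi|\le1/2$, it satisfies $|V|\le2e^{-2\pi m\rho}\le2e^{-2\pi s}$.

By (9), $|WV|\le CD\max(s^2\zeta,e^{-2\pi s})$ outside a subset of $\mathbb T$ of measure at most $w+1/(8b)$. Apply Fact 2 with degree $2(b+m)$. Since $1/b\le w$ and $m\le2/w$,
$$2(b+m)\chi\big(w+\tfrac1{8b}\big)\le2b\chi(w)+C.$$
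Together with (8), this yields
$$\frac1{3s}\le\frac dD\le Ce^{2b\chi(w)}\max\big(s^2\zeta,\ e^{-2\pi s}\big),$$
where $C$ does not depend on $s_0$.

For $w\le1/4$ we have $2b\chi(w)\le1.1\pi s$. If $s_0$ is large enough, the second term of the maximum is too small to satisfy this inequality. The first term must satisfy it, which is (7). ∎

*Proof of Theorem 3.* Lemmas 1, 3 and 5 give $\Gamma_{\rm cor}\le C(1+s)^{7/2}e^{2b\chi(w)}$. Lemma 2 converts this into the stated upper bound.

A burst of length $2b$ and guard at least $a$ is a union of two admissible bursts. Lemma 1 therefore gives the lower bound. The asymptotic formula follows from the upper bound and from (3) applied to a burst of length $2b$ and guard $a$. ∎

## Appendix E. Proof of Theorem 4

Here the period $P$ is fixed, and the record contains a second pulse at $B+P$. We cancel it by perturbing the modes, which supplies a factor linear in $t$.

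Put $\sigma=rb/P=(2+o(1))\alpha r$, $m=\lceil\sigma\rceil$ and $R=r-2m=(1-o(1))r$. Take the sequence of Lemma 4 and multiply it by $e(mt/P)$. The result $\psi$ uses only the harmonics $m,\dots,r-m-1$. With $\delta=1/\Gamma_0(b,R/P)$, Lemma 2 gives
$$e^{-C_0(1+\sigma)}\le\delta\le e^{-(\pi-o(1))\alpha r}.$$

Let $A_m$ be the Taylor polynomial of $\arcsin$ of degree at most $m$, and set $\ell(y)=A_m(\sin2\pi y)/(2\pi)$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Hence $|\ell|\le1/4$. For small $\alpha$, we also have
$$|\ell(y)-y|\le(2\pi b/P)^{m+1}\le\delta\qquad(0\le y\le b/P).$$

Define
$$y=\frac{t-\min B}{P},\qquad h_t=1-y+\ell(y),\qquad f_t=h_t\psi_t .$$
Then $|h|\le3$ on the record, $|h-1|\le\delta$ on $B$, and $|h|\le\delta$ on $B+P$. The record lies within two periods, so eventually
$$\|f\|_B^2\ge\tfrac12,\qquad\|f\|_{B^c}^2\le19\delta^2.\tag{10}$$

Since $\ell$ is a trigonometric polynomial of degree at most $m$, we can write $f_t=\sum_{j=0}^{r-1}(u_j+v_jt)e(jt/P)$. Let $X^\varepsilon\in\mathbb M_r$ have every row equal to
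$$\sum_{j=0}^{r-1}(d_j+\varepsilon u_j)\,e(jt/P)\,e^{\varepsilon v_jt/d_j}.$$
Then $X^\varepsilon=X+\varepsilon F+O(\varepsilon^2)$, where every row of $F$ equals $f$. Letting $\varepsilon\to0$ in Lemma 1 and using (10) gives $\Gamma_{\rm loss}\ge c/\delta$ over every neighborhood of $X$. This proves the first claim.

For the second claim, note that $Z=\mathcal HF$ lies in $\mathcal T$. The operators $\mathcal H\mathcal H^\dagger$ and $\mathcal H\mathcal P_{B^c}\mathcal H^\dagger$ are orthogonal projections, so $\mathcal L$ is self-adjoint and $\mathcal L\preceq\mathcal I$. Every column of $F$ occurs at most $n$ times in $\mathcal HF$, and those in $B$ occur at least $n/4$ times. By (10),
$$1-\frac{\langle\mathcal LZ,Z\rangle}{\|Z\|_F^2}=\frac{\|\mathcal H\mathcal P_{B^c}F\|_F^2}{p\,\|\mathcal HF\|_F^2}\le C\delta^2 .$$
Thus $\mathcal L$ has an eigenvalue $\lambda\in[1-C\delta^2,1]$.

Both roots $z_1,z_2$ of $z^2-(\lambda+\beta)z+\beta$ are eigenvalues of the linearized recursion. They satisfy $(1-z_1)(1-z_2)=1-\lambda$, so one of them lies within $\sqrt C\,\delta$ of $1$. Hence $q(\beta)\ge1-\sqrt C\,\delta$ for every $\beta$. ∎
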